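# Online Detection of a Common Intersection of Convex Polygons and Polytopes

Claude

*Autonomous unpublished manuscript*

We consider the problem of maintaining a point in the intersection of convex polygons that arrive one at a time, until the intersection becomes empty. If each polygon has at most $n$ vertices and is stored in an array, we solve it deterministically in $O(\log n)$ amortized time per polygon, which is optimal among deterministic algorithms. The same upper bound holds for $n$-vertex polytopes in any fixed dimension $d\ge2$, provided that each has been preprocessed on its own in $O(n^{\lfloor d/2\rfloor+\varepsilon})$ time and space. In contrast, maintaining the lowest point of the intersection of $k$ polygons requires $\Omega(\min\{k,n\})$ deterministic time per polygon. Our main tool is an analogue of the soft heap for linear inequalities in fixed dimension.

## 1. INTRODUCTION

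Whether convex objects share a point can often be decided without reading most of the input. For two convex $n$-gons stored in arrays, $O(\log n)$ time suffices [7]. For $k$ polygons, Reichling [17] gave an $O(k\log^2 n)$ algorithm, and Chan [4] improved the bound to $O(k\log n\min\{\log k,\log\log n\})$. Chan also observed that randomized convex programming [9, 18] takes $O(k\log n)$ expected time, and asked whether a deterministic algorithm can match this.

In higher dimensions, one preprocesses each polytope separately. For $k$ polyhedra in $\mathbb R^3$, Chan obtained $O(k\,\mathrm{polylog}\,k\,\log^2n)$ deterministic time and $O(k\log n+\log k\log^2 n)$ expected time. For two polytopes, Barba and Langerman [1] achieved $O(\log n)$ time in every fixed dimension.

All of these algorithms need the whole collection in advance. Online algorithms have been studied when the constraints are single halfspaces. O'Rourke [16] treated halfplanes that arrive in order of slope. Buzer [3] turned Megiddo's algorithm into an incremental feasibility test with linear total time, in order to recognize digital lines and planes. Eppstein [11] and Chan [4] maintained optima in three dimensions.

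Chan's paper thus handles whole polygons offline and single halfspaces online. The combination, which we call the *online intersection problem*, does not seem to have been considered:

> Convex polytopes $P_1,P_2,\dots$ arrive one at a time. After the arrival of $P_k$, report a point of $P_1\cap\dots\cap P_k$, or declare that there is none and stop.

Breaking a polygon into its edges costs $\Omega(n)$ per arrival, and rerunning an offline algorithm costs $\Omega(k)$. One might suspect that the smaller of these costs is unavoidable. We prove that it is, for deterministic algorithms, if we want the lowest point of the intersection or a worst-case bound per arrival. We also prove that $\Omega(k^2)$ operations are needed in total if the constraints are arbitrary convex sets accessed through the primitives of [4]. So no method that relies only on those primitives can help, whether or not it is randomized.

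Nevertheless, the problem costs no more online than offline. We give a deterministic algorithm that processes the first $k$ polygons in $O(k\log n)$ total time, without preprocessing (Theorem 3.3). As a special case, this answers Chan's question. We obtain the same bound in every fixed dimension $d\ge 2$ after $O(n^{\lfloor d/2\rfloor+\varepsilon})$ preprocessing of each $n$-vertex polytope (Theorem 4.4). For $d=3$ the space is slightly larger than the linear space of [1], but the number of polytopes is arbitrary.

The algorithm has two parts. First, each polytope supplies an inner approximation of constant size, which it revises on request. A fixed point of the polytope can be missed by only a small fraction of these approximations, plus $O(\log n)$. This is an instance of Clarkson's iterative reweighting [9]. Reweighting and halfspace containers have been used in communication protocols for convex set disjointness [2, 13], and approximations of constant size also appear in [1].

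Second, we must find a point common to all the approximations while spending constant time per revision. We do so with a *soft* linear programming structure, which may discard some constraints that it could have satisfied. The idea of trading such errors for speed comes from Chazelle's soft heap [6]. The structure uses the prune-and-search method of Dyer and Megiddo [10, 15] in an incremental form, as Buzer does. Its pruning decisions can be wrong, so it backtracks, in the manner of noisy binary search [12].

Section 2 develops soft linear programming. Sections 3 and 4 apply it to polygons and to polytopes. Section 5 proves the lower bounds, and Section 6 lists open problems. Throughout, we work in the real RAM with $d$ fixed. Halfspaces are closed unless stated otherwise, and interiors and boundaries of simplices are relative. No general position assumption is made.

## 2. SOFT LINEAR PROGRAMMING IN $\mathbb R^d$

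Let $D\subset\mathbb R^d$ be a simplex of dimension $j\le d$. A *soft structure* on $D$ maintains a set of *live* halfspaces under three operations:

(S1) Insert a halfspace, which becomes live.

(S2) Delete a live halfspace, given a pointer to it.

(S3) Query. The structure either returns a point of $D$ that lies in all live halfspaces, or *ejects* a nonempty set $W$ of at most $j+1$ live halfspaces. In the second case it returns $W$, and the members of $W$ cease to be live.

We say that a set $W$ of halfspaces *excludes* a point $y$ if $y\notin\bigcap W$. An ejected set need not be infeasible. Instead, we require that every point of $D$ be excluded by a fixed fraction of the ejections, up to a small additive error. Let $M$ be the number of insertions so far, $E$ the number of ejections, and $E(y)$ the number of ejections that exclude $y$.

THEOREM 2.1. *There is a constant $C$, depending only on $d$, with the following property. For every fixed $\alpha>0$, there is a deterministic soft structure on $D$ that takes $O(1)$ amortized time per operation and satisfies, after every operation,*

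$$E\le C\,E(y)+\alpha M\qquad\text{for all }y\in D .$$

The time bound depends on $\alpha$, but $C$ does not. This will be essential in Section 3.

A halfspace *cuts* a simplex if the simplex has vertices strictly on both sides of the bounding hyperplane. If a halfspace does not cut a simplex, then it either contains the simplex or misses its interior. Moreover, it contains either all or none of the interior of each face. We use cuttings in the following standard form [5].

LEMMA 2.2. *Fix $r\ge1$. Given a $j$-simplex and $m$ halfspaces, repetitions allowed, we can in $O(m)$ deterministic time divide the simplex into $j$-simplices with disjoint interiors, each cut by at most $m/r$ of the halfspaces. The number of simplices is bounded by a function of $j$ and $r$.*

### 2.1. *The Data Structure*

We prove Theorem 2.1 by induction on $j$. Each halfspace has a flag that says whether it is live, and the flag is shared with all recursive structures. Deletion and ejection merely clear the flag. A dead halfspace stays where it is stored and imposes no constraint.

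If $j=0$, we keep a queue of unexamined halfspaces. A query removes halfspaces from the queue until it finds a live one that misses the point $D$, and ejects that one. If it finds none, it returns the point. Here $E=E(y)$.

Now let $j\ge1$, and let $C'\ge1$ be the constant for dimension $j-1$. Let $t$ bound the total number of facets of the simplices that Lemma 2.2 produces for $r=2$. Put

$$B=\lceil 14(t+1)/\alpha\rceil .$$

Every halfspace is either in an *active list* $X$ or *parked* on a stack. New halfspaces go to $X$. Each stack entry carries a *cell*, which is a $j$-simplex in $D$. We maintain two invariants:

- A live parked halfspace contains its cell.
- The cell of each entry is contained in the cell of the entry below it.

The *current cell* $\Delta$ is the cell of the top entry, or $D$ if the stack is empty. Thus every point of $\Delta$ satisfies all live parked halfspaces. To *unpark* $\sigma$ entries means to move the top $\sigma$ entries to $X$, or all of them if there are fewer.

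The work is divided into *rounds*, each of which has a *size* $\sigma$. Suppose that a query arrives when no round is in progress.

If $|X|<B$, we test by brute force whether the live members of $X$ have a common point in $\Delta$. If so, we return it, and no round takes place. Otherwise, by Helly's theorem, at most $j+1$ of them have no common point in $\Delta$. We eject these and unpark $B$ entries. This is a *small round*, and its size is $\sigma=B$.

If $|X|\ge B$, we start a *large round*, which may last for many operations. Let $X_0$ be the present contents of $X$, and put $\sigma=|X_0|$ and $s=\lceil\sigma/B\rceil$.

1. Apply Lemma 2.2 with $r=2$ to $\Delta$ and the live members of $X_0$. Call the facets of the resulting simplices *walls*.

2. For each wall in turn, create a soft structure on that wall with error parameter $1/(4B)$, and insert the live members of $X$ into it. Pass all subsequent operations to it, and return its answers, until it has made $s$ ejections.

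3. Let $e(y)$ be the number of ejections made in Step 2 that exclude $y$. Find a point $y_0\in D$ such that $e(y_0)\le e(y)+s/(4C')$ for all $y\in D$.

4. If $y_0\notin\Delta$, unpark $\sigma$ entries and end the round.

5. Otherwise, let $\Delta'$ be a simplex from Step 1 that contains $y_0$. Answer each subsequent query by ejecting one live member of $X_0$ that misses the interior of $\Delta'$. End the round after $s$ such ejections. If the supply runs out earlier, choose $\lceil\sigma/2\rceil$ members of $X_0$ that are dead or contain $\Delta'$, park them with cell $\Delta'$, and end the round.

If a round ends while a query is unanswered, that query is handled afresh. If $\sigma$ insertions occur during a large round, we *abandon* the round at once and leave $X$ and the stack as they are. Hence $|X|<2\sigma$ while the round is in progress.

A point returned in Step 2 lies in $\Delta$ and in all live members of $X$, so it is a correct answer. The parking in Step 5 is possible because at most $\sigma/2$ live members of $X_0$ cut $\Delta'$. It preserves both invariants.

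It remains to implement Step 3. The ejections of Step 2 contain at most $jts$ halfspaces. Apply Lemma 2.2 to these halfspaces and $D$, with $r=4C'jt$. Then $e$ varies by at most $s/(4C')$ over the interior of any face of any resulting simplex. We evaluate $e$ at the barycenters of all the faces, of all dimensions, and take the best one as $y_0$. This takes $O(s)$ time.

### 2.2. *Analysis*

Fix $y\in D$. Call a round of size $\sigma$ *useful* if at least $\sigma/(8BC')$ of its ejections exclude $y$.

LEMMA 2.3. *If a large round reaches Step 3 and the segment $\overline{y_0y}$ meets a wall, then the round is useful.*

*Proof.* Let $z$ be a point of the segment on a wall. The structure on that wall received at most $2\sigma$ insertions and made $s$ ejections. By induction,

$$s\le C'e(z)+\frac{2\sigma}{4B}\le C'e(z)+\frac s2 .$$

By convexity, an ejection that excludes $z$ excludes $y$ or $y_0$. Therefore

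$$\frac{s}{2C'}\le e(z)\le e(y)+e(y_0)\le 2e(y)+\frac{s}{4C'},$$

and $e(y)\ge s/(8C')\ge\sigma/(8BC')$. ∎

Let $b$ be the number of stack entries whose cell does not contain $y$. Since the cells are nested, these are the top $b$ entries. Let $\beta=1$ if $y\notin\Delta$, and $\beta=0$ otherwise. Define the potential

$$\Phi=2|X|+3\beta\,(|X|+B)+6b .$$

Initially $\Phi=0$, and an insertion raises $\Phi$ by at most 5. Apart from insertions, $\Phi$ changes only through the parking or unparking that ends a round.

LEMMA 2.4. *Consider a round of size $\sigma$ that ends without being abandoned. Either its ending lowers $\Phi$ by at least $\sigma$, or the round is useful and its ending raises $\Phi$ by at most $15\sigma$.*

*Proof.* Just before the round ends, we have $\sigma\le|X|+B\le3\sigma$.

*Case* 1. The round ends by unparking.

Suppose that $y\in\Delta$. A small round is then useful, because $\sigma=B$ and its ejection excludes every point of $\Delta$. A large round is useful by Lemma 2.3, because $y_0\notin\Delta$ and the walls cover the boundary of $\Delta$. In both cases $\beta$ and $b$ remain zero, so $\Phi$ rises by at most $2\sigma$.

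Suppose that $y\notin\Delta$. If $y$ is also outside the new current cell, then exactly $\sigma$ entries were moved, and all of them were counted in $b$. Thus $\Phi$ changes by $(2+3-6)\sigma=-\sigma$. Otherwise $\beta$ drops to zero, and the change is at most $2\sigma-3(|X|+B)\le-\sigma$.

*Case* 2. The round ends after $s$ ejections in Step 5.

Then $\Phi$ does not change. If $y$ is in the interior of $\Delta'$, these $s$ ejections exclude $y$. If not, $\overline{y_0y}$ meets the boundary of $\Delta'$, and Lemma 2.3 applies. Either way the round is useful.

*Case* 3. The round ends by parking.

If $y\in\Delta'$, then $\beta=b=0$ before and after, and $\Phi$ falls by $2\lceil\sigma/2\rceil\ge\sigma$. If $y\notin\Delta'$, the round is useful by Lemma 2.3, and $\Phi$ rises by at most $3\cdot3\sigma+6\sigma=15\sigma$. ∎

*Proof of Theorem* 2.1. Let $S_u$ be the total size of the useful rounds. By definition, $S_u\le8BC'E(y)$. Since $\Phi\ge0$, the rounds that lower $\Phi$ as in Lemma 2.4 have total size at most $5M+15S_u$. The abandoned rounds have total size at most $M$, and a round still in progress has size at most $M$. So the total size $S$ of all rounds satisfies

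$$S\le7M+16S_u\le 7M+128\,BC'E(y). \tag{1}$$

A round of size $\sigma$ makes at most $(t+1)\lceil\sigma/B\rceil\le2(t+1)\sigma/B$ ejections. Hence

$$E\le\frac{14(t+1)}{B}\,M+256(t+1)C'E(y)\le\alpha M+C\,E(y),$$

where $C=256(t+1)C'$ is independent of $\alpha$.

By induction, a round of size $\sigma$ takes $O(\sigma)$ time plus $O(1)$ time for each operation that arrives during it. An operation outside the rounds takes $O(1)$ time. Ejected sets are nonempty and disjoint, so $E(y)\le E\le M$, and (1) gives $S=O(M)$. ∎

## 3. AN ONLINE ALGORITHM FOR CONVEX $n$-GONS

### 3.1. *Inner Approximations*

We begin with a reduction that works in any fixed dimension. An *$\eta$-approximator* for a polytope $P$ is a deterministic procedure that always displays a list of halfspaces whose intersection is contained in $P$. It accepts *complaints*. A complaint is a nonempty set of at most $d+1$ displayed halfspaces, and the approximator responds by displaying a new list. We require the following.

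(A1) Each list has at most $c$ halfspaces and is produced in $O(1)$ time, where $c$ is a constant.

(A2) For every $y\in P$ and every $T$, at most $\eta T+L$ of the first $T$ complaints exclude $y$.

The number $L\ge1$ is the *delay* of the approximator. The constants in (A1) may depend on $\eta$.

LEMMA 3.1. *There is an $\eta>0$, depending only on $d$, for which the following holds. Suppose that each $P_i$ arrives with an $\eta$-approximator of known delay $L_i$, with the same constants in* (A1) *for all $i$. Suppose also that a simplex $D\supseteq P_1$ is given. Then the first $k$ polytopes of the online intersection problem can be processed deterministically in $O(L_1+\dots+L_k)$ total time.*

*Proof.* Let $C$ be the constant of Theorem 2.1, and set $\eta=1/(4C(d+1))$. Given the resulting constant $c$, set $\alpha=1/(2c(d+1))$. We keep a soft structure on $D$ with parameter $\alpha$, whose live halfspaces are those currently displayed.

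When $P_k$ arrives, we insert its list and put $\Lambda=L_1+\dots+L_k$. We then query repeatedly. If a query returns a point, that point lies in $P_1,\dots,P_k$, and we report it.

If a query ejects $W$, we do the following for each polytope that has a halfspace in $W$. We submit its share of $W$ as a complaint, delete the rest of its old list, and insert its new list. If the number $E$ of ejections since the very beginning now exceeds $4C\Lambda+2k$, we declare the intersection empty.

To justify this declaration, suppose that $y\in P_1\cap\dots\cap P_k$. There have been at most $(d+1)E$ complaints in all. Thus $M\le c(k+(d+1)E)$, which gives $\alpha M\le(k+E)/2$. Each ejection that excludes $y$ produces a complaint that excludes $y$. Summing (A2) over the polytopes, we get $E(y)\le\eta(d+1)E+\Lambda$. Theorem 2.1 now yields

$$E\le\frac E4+C\Lambda+\frac{k+E}2 ,$$

that is, $E\le4C\Lambda+2k$. So the declaration is never wrong.

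The algorithm performs $O(E+k)=O(\Lambda)$ operations on the soft structure and the approximators. Each takes constant amortized time. ∎

### 3.2. *Polygons in Arrays*

LEMMA 3.2. *For every fixed $\eta>0$, a convex $n$-gon whose vertices are stored in order in an array has an $\eta$-approximator of delay $3\lceil\log_2n\rceil$. No preprocessing is needed.*

*Proof.* Let $m=\max\{3,\lceil9/\eta\rceil\}$. We divide the array into at least two and fewer than $2m$ contiguous *blocks*. Each block has a binary tree whose leaves are the vertices of the block, in order.

Initially the blocks are the two halves of the array, with balanced trees. These trees are implicit, since a node is just a range of indices. A node created later stores its range and pointers to its two children.

Take the convex hull of the first and last vertices of all the blocks, and display the halfplanes that define it. Each edge of this hull is either an edge of the polygon or a chord joining the two ends of a block. In the latter case, the vertices outside its halfplane all belong to that block.

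On a complaint, we consider each of its at most three halfplanes. If the halfplane comes from a chord, we split the corresponding block in two by removing the root of its tree. Then, if there are at least $2m$ blocks, we perform a *merge*: the first $2m$ blocks are joined in adjacent pairs under $m$ new roots. At most $m+2<2m$ blocks remain. This establishes (A1), with $c=4m$.

A complaint adds at most three blocks, and a merge removes $m$. So $T$ complaints cause at most $3T/m$ merges.

Consider the depth of a vertex $v$ in the tree of its block. It starts at no more than $\lceil\log_2n\rceil$ and is never negative. It falls by one in the splitting step of every complaint that excludes $v$. It rises only in a merge, and then by one. Hence at most $3T/m+\lceil\log_2n\rceil$ complaints exclude $v$.

Any point $y$ of the polygon lies in a triangle spanned by three vertices, and a complaint that excludes $y$ excludes one of them. Multiplying the last bound by three gives (A2). ∎

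A triangle enclosing the first polygon can be found in logarithmic time by binary search for extreme vertices [7]. Lemmas 3.1 and 3.2 therefore give the following.

THEOREM 3.3. *Suppose that each $P_i$ is a convex polygon whose $n_i$ vertices are stored in order in an array. Then the online intersection problem can be solved deterministically so that, for every $k$, the first $k$ polygons take $O(\sum_{i\le k}\log n_i)$ total time.*

COROLLARY 3.4. *Whether $k$ convex $n$-gons stored in arrays share a point can be decided deterministically in $O(k\log n)$ worst-case time.*

*Remark.* When the answer is negative, Chan's reduction [4, Observation 2.5] finds three of the polygons with no common point in $O(k\log n)$ further time.

## 4. PREPROCESSED POLYTOPES IN $\mathbb R^d$

We now construct an approximator for the convex hull of a set $V$ of $n$ points in $\mathbb R^d$, where $d\ge2$. The idea is to tabulate in advance the responses of a reweighting algorithm to all short sequences of complaints. Shallow cuttings then let a constant number of tables work together.

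We need two known tools. The first is that, for fixed $\rho>0$, a *$\rho$-net* of constant size for a multiset of points can be computed in linear deterministic time [8]. This is a subset $R$ such that every open halfspace missing $R$ contains at most a fraction $\rho$ of the multiset. The second is Matoušek's shallow cutting lemma [14], which we state in dual form.

LEMMA 4.1. *Given a set $S$ of $m$ points in $\mathbb R^d$ and $1\le r\le m$, we can compute in $m\,r^{O(1)}$ deterministic time a family of $O(r^{\lfloor d/2\rfloor})$ subsets of $S$, each of size at most $2m/r$, with the following property. If an open halfspace contains at most $m/r$ points of $S$, then these points all belong to one of the subsets.*

The subsets come from the simplices of two shallow cuttings, one for upper and one for lower halfspaces. For each simplex that meets the relevant levels, we take the dual hyperplanes that cross it or pass entirely on its shallow side. Degeneracies can be removed by symbolic perturbation, since a subset cut off by a halfspace can still be cut off after a small enough perturbation.

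We call these subsets the *containers* of $S$, discarding empty ones. If $m<r$, then $S$ has no containers.

### 4.1. *A Table for a Short Sequence of Complaints*

Fix $\theta\in(0,1)$, and let $\ell\ge1$ be an integer. Put $r=2^{\theta\ell/2}$ and $q=d(d+1)$. Choose a constant $\rho\in(0,1)$ with $1+q\rho\le2^{\theta/2}$.

The *table* of a nonempty point set $S$ is a tree of depth $\ell$. Each node assigns weights to the points of $S$, and at the root all weights are 1. A node $\nu$ stores a $\rho$-net $R_\nu$ for its weights, together with a list $H_\nu$ of $O(1)$ halfspaces whose intersection is $\operatorname{conv}R_\nu$.

An internal node $\nu$ has one child for each subset $U\subseteq H_\nu$ of size at most $q$. In that child, the weights of the points excluded by $U$ are doubled.

Consider a leaf, reached by the choices $U_1,\dots,U_\ell$. For $x\in\mathbb R^d$, let $\phi(x)$ be the number of indices $i$ such that $U_i$ excludes $x$. Call a point $v\in S$ *heavy* at this leaf if $\phi(v)>(d+2)\theta\ell$.

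LEMMA 4.2. *At each leaf, the heavy points are covered by $O(1)$ containers of $S$. The table, with such a cover stored at each leaf, can be built in $|S|\,2^{O(\ell)}$ time. The hidden constants depend only on $d$ and $\theta$.*

*Proof.* Each halfspace of $H_\nu$ contains $R_\nu$, so it excludes at most a fraction $\rho$ of the weight at $\nu$. The total weight at a leaf is therefore at most

$$|S|(1+q\rho)^\ell\le|S|\,2^{\theta\ell/2}.$$

Call $v\in S$ *light* if $\phi(v)\le\theta\ell$. Since $v$ has weight $2^{\phi(v)}$, fewer than $|S|/r$ points are not light. In particular, no point is heavy if $|S|<r$. By Carathéodory's theorem, $\phi\le(d+1)\theta\ell$ throughout the convex hull of the light points.

Apply Lemma 2.2, with parameter $q/\theta$, to a $d$-simplex containing $S$ and the at most $q\ell$ halfspaces of $U_1,\dots,U_\ell$. We obtain $O(1)$ faces, and $\phi$ varies by at most $\theta\ell$ over the interior of each.

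Let $G$ be the set of heavy points in the interior of one face, and suppose that $G$ is nonempty. Its convex hull lies in the interior of that face, so $\phi>(d+1)\theta\ell$ on $\operatorname{conv}G$. Thus $\operatorname{conv}G$ is disjoint from the convex hull of the light points. Both hulls are compact, so some open halfspace contains $G$ and no light point. By Lemma 4.1, $G$ lies in one container. Taking one container per face gives the cover.

The tree has bounded degree, and hence $2^{O(\ell)}$ nodes. Weights are integers no larger than $2^\ell$, so we can compute each net by replicating points. A container for each set $G$ is found by trying all the containers. Since $r\le2^\ell$, the time bound follows. ∎

### 4.2. *The Approximator*

LEMMA 4.3. *Fix $d\ge2$, $\eta\in(0,1)$ and $\varepsilon>0$. A set $V$ of $n\ge2$ points in $\mathbb R^d$ can be preprocessed deterministically in $O(n^{\lfloor d/2\rfloor+\varepsilon})$ time and space into an $\eta$-approximator for $\operatorname{conv}V$ of delay $O(\log n)$.*

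*Proof.* Let $\theta=\eta/((d+1)(d+3))$ and $\ell=\lceil\gamma\log_2n\rceil$. Here $\gamma>0$ is a constant small enough that the factor $2^{O(\ell)}$ in Lemma 4.2 is $O(n^\varepsilon)$. We may assume that $r=2^{\theta\ell/2}\ge4$. Otherwise $n=O(1)$, and we can always display the polytope itself.

*Preprocessing.* Build a hierarchy of sets whose root is $V$ and in which the children of a set are its containers. Sizes shrink at each level by a factor of at least $r/2\ge\sqrt r\ge n^{\theta\gamma/4}$. So the depth is at most the constant $\delta=4/(\theta\gamma)$.

Level $i$ has $O(r^{i\lfloor d/2\rfloor})$ sets, each of size at most $n(2/r)^i$. If the level is nonempty, then $r^i\le2^in=O(n)$. Hence the sizes of all the sets sum to $O(n^{\lfloor d/2\rfloor})$. We build the table of every set, which takes $O(n^{\lfloor d/2\rfloor+\varepsilon})$ time and space in all.

*Responding to complaints.* We group the complaints into *epochs* of $\ell$ complaints each, and the epochs into *periods* of $Q=\lceil\delta/\theta\rceil$ epochs each. We keep a family $\mathscr A$ of sets from the hierarchy, which is reset to $\{V\}$ at the start of each period. Each member of $\mathscr A$ has a current node in its table, which is reset to the root at the start of each epoch.

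We display halfspaces that define the convex hull of the union of the nets $R_\nu$ at the current nodes. This hull is contained in $\operatorname{conv}V$.

Let $W$ be a complaint and $\nu$ a current node. Each $h\in W$ contains the nonempty set $\bigcap H_\nu$. By Helly's theorem, applied to $H_\nu$ together with the complement of $h$, there are at most $d$ members of $H_\nu$ whose intersection is contained in $h$. So we can find $U\subseteq H_\nu$ with $|U|\le q$ and $\bigcap U\subseteq\bigcap W$. We move from $\nu$ to the child for $U$. Note that every point excluded by $W$ is excluded by $U$.

At the end of an epoch, each member of $\mathscr A$ has reached a leaf, and we add the containers stored at that leaf to $\mathscr A$. The family grows by a constant factor at most $Q$ times between resets. Thus $|\mathscr A|=O(1)$, and (A1) holds.

*The delay.* Fix $v\in V$. Call an epoch *bad* if more than $(d+2)\theta\ell$ of its complaints exclude $v$. In a bad epoch, let $S$ be a deepest member of $\mathscr A$ that contains $v$. Then $v$ is heavy at the leaf reached in the table of $S$, so a child of $S$ containing $v$ joins $\mathscr A$. It follows that a period has at most $\delta$ bad epochs.

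The number of complaints in a full period that exclude $v$ is therefore at most

$$Q(d+2)\theta\ell+\delta\ell\le(d+3)\theta\,Q\ell .$$

Allowing for one incomplete period, at most $(d+3)\theta T+Q\ell$ of the first $T$ complaints exclude $v$. Every $y\in\operatorname{conv}V$ is a convex combination of at most $d+1$ points of $V$. So (A2) holds with $L=(d+1)Q\ell=O(\log n)$. ∎

We also store an enclosing simplex with each polytope. An invertible affine map can be applied to this simplex and to the displayed halfspaces in constant time. Lemmas 3.1 and 4.3 now give our general result.

THEOREM 4.4. *Fix $d\ge2$ and $\varepsilon>0$. The convex hull of $n\ge2$ points in $\mathbb R^d$ can be preprocessed, independently of all other polytopes, in $O(n^{\lfloor d/2\rfloor+\varepsilon})$ deterministic time and space so that the following holds. If each $P_i$ is the image under a given invertible affine map of a preprocessed hull of $n_i$ points, then the online intersection problem can be solved deterministically in $O(\sum_{i\le k}\log n_i)$ total time for the first $k$ polytopes.*

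*Remark.* A polytope with $n$ facets has $O(n^{\lfloor d/2\rfloor})$ vertices. So the $O(\log n)$ amortized bound also holds for polytopes given by $n$ inequalities, after polynomial preprocessing.

## 5. LOWER BOUNDS

We first show that Theorem 3.3 cannot be made faster, made worst-case, or extended to optimization.

THEOREM 5.1. *Let $k\ge2$ and $n\ge4$. Consider deterministic algorithms for $k$ convex polygons stored in arrays, each with at most $n$ vertices. In the worst case:*

(i) *deciding whether the polygons share a point requires reading $\Omega(k\log n)$ array entries, even offline;*

(ii) *in the online intersection problem, some arrival requires reading $\Omega(\min\{k,n\})$ entries;*

(iii) *reporting the lowest point of the intersection after each arrival requires reading $\Omega(k\min\{k,n\})$ entries in total.*

*Proof.* (i) Let $P_1$ be the triangle with vertices $(0,0)$ and $(\pm1,-1)$. Let each other polygon have vertices $(a,a^2)$, where $a$ runs through an increasing sequence of $n$ reals. The intersection is nonempty exactly when every sequence contains 0.

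In each array, an adversary keeps an interval of unread positions that could hold 0. It answers each read so as to keep the larger part of the interval, and reveals 0 only when the last such position is read. This takes at least $\lfloor\log_2n\rfloor$ reads. Until then, the array can be completed with or without a 0. So the algorithm cannot stop before 0 has been revealed in every array.

For (ii) and (iii), let $P$ be the polygon with vertices $v_i=(i,i^2)$, $1\le i\le n$. Raising one vertex $v_i$ by $1/2$ leaves the vertices in convex position and removes the point $v_i$ from the polygon. Hence an algorithm that reports $v_i$ must have read the $i$th entry in every copy of $P$.

(ii) Present $k-1$ copies of $P$ in separate arrays. If no arrival so far has read more than $n/2$ entries, then some index $i$ is unread in at least $(k-1)/2$ copies. Now present a triangle that meets $P$ only in $v_i$. The algorithm must read all those entries.

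(iii) Present $\lfloor k/2\rfloor$ copies of $P$, followed by the rectangles $[i,n+1]\times[0,n^2]$ for $i=1,\dots,\min\{\lfloor k/2\rfloor,n\}$. After the $i$th rectangle, the lowest point is $v_i$. ∎

Finally, we consider arbitrary compact convex sets in the plane, accessed only through the two primitives of [4]. The first primitive returns the two extreme points, in a given direction, of the intersection of two sets, with ties broken lexicographically. The second returns the endpoints of the intersection of a set with a line. Either may report that the intersection is empty. Offline, $O(k\log k)$ such operations suffice deterministically [4], and $O(k)$ suffice in expectation [9].

THEOREM 5.2. *In this model, every algorithm for the online intersection problem that never errs needs $\Omega(k^2)$ operations on some sequence of $k$ sets. For randomized algorithms, the bound holds in expectation.*

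*Proof.* Let $m=\lfloor k/2\rfloor$. A *cap* of the unit disk $K_0$ is an intersection of $K_0$ with a halfplane that has nonempty interior. Present $m$ copies of $K_0$, followed by caps $K_1\supset\dots\supset K_m$. Each $K_i$ is chosen uniformly at random from $4k^2$ pairwise disjoint caps contained in $K_{i-1}$.

Before the algorithm answers for $K_i$, every copy of the disk must have taken part in an operation that returned a point of $K_i$. Suppose that some copy has not. Replace that copy by the convex hull of one point of $K_0\setminus K_i$ and all the points returned by operations involving it. No operation changes its result. But $K_0\setminus K_i$ is convex, so the new set misses $K_i$, and the algorithm errs.

Each operation involves at most two sets. Consequently, if $K_i$ contains none of the points returned before its arrival, at least $m/2$ operations are spent on it. If at most $k^2$ operations precede its arrival, then at most $2k^2$ points have been returned, and this event has probability at least $1/2$.

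If the total number of operations exceeds $k^2$ with probability at least $1/2$, we are done. Otherwise each $K_i$ costs at least $m/2$ operations with probability at least $1/4$, and the expected total is at least $m^2/8$. ∎

## 6. CONCLUSIONS

We have shown that a common point of convex polygons in arrays, or of preprocessed polytopes in fixed dimension, can be maintained under insertions in logarithmic amortized time. Offline, feasibility is usually tested by optimizing. Online, the two problems separate already in the plane, where their deterministic costs per polygon are $\Theta(\log n)$ and $\Omega(\min\{k,n\})$.

Several questions remain. Can an approximator of logarithmic delay for a three-dimensional polyhedron be stored in linear space? Can the constants in Theorem 2.1, which grow quickly with $d$, be made polynomial in $d$? Finally, arbitrary convex sets are hard by Theorem 5.2, while polytopes are easy. We do not know whether convex semialgebraic sets of constant description complexity admit constant amortized time.

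## REFERENCES

1. L. Barba and S. Langerman, Optimal detection of intersections between convex polyhedra, *in* "Proc. 26th ACM–SIAM Sympos. Discrete Algorithms," 2015; arXiv:1312.1001.
2. M. Braverman, G. Kol, S. Moran, and R. R. Saxena, Convex set disjointness, distributed learning of halfspaces, and LP feasibility, arXiv:1909.03547, 2019.
3. L. Buzer, A linear incremental algorithm for naive and standard digital lines and planes recognition, *Graphical Models* **65** (2003), 61–76.
4. T. M. Chan, Deterministic algorithms for 2-d convex programming and 3-d online linear programming, *J. Algorithms* **27** (1998), 147–166.
5. B. Chazelle, Cutting hyperplanes for divide-and-conquer, *Discrete Comput. Geom.* **9** (1993), 145–158.
6. B. Chazelle, The soft heap: An approximate priority queue with optimal error rate, *J. Assoc. Comput. Mach.* **47** (2000), 1012–1027.
7. B. Chazelle and D. P. Dobkin, Intersection of convex objects in two and three dimensions, *J. Assoc. Comput. Mach.* **34** (1987), 1–27.
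8. B. Chazelle and J. Matoušek, On linear-time deterministic algorithms for optimization problems in fixed dimension, *J. Algorithms* **21** (1996), 579–597.
9. K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *J. Assoc. Comput. Mach.* **42** (1995), 488–499.
10. M. E. Dyer, Linear time algorithms for two- and three-variable linear programs, *SIAM J. Comput.* **13** (1984), 31–45.
11. D. Eppstein, Dynamic three-dimensional linear programming, *ORSA J. Comput.* **4** (1992), 360–368.
12. U. Feige, P. Raghavan, D. Peleg, and E. Upfal, Computing with noisy information, *SIAM J. Comput.* **23** (1994), 1001–1018.
13. D. Kane, R. Livni, S. Moran, and A. Yehudayoff, On communication complexity of classification problems, *in* "Proc. 32nd Conf. Learning Theory," 2019.
14. J. Matoušek, Reporting points in halfspaces, *Comput. Geom. Theory Appl.* **2** (1992), 169–186.
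15. N. Megiddo, Linear programming in linear time when the dimension is fixed, *J. Assoc. Comput. Mach.* **31** (1984), 114–127.
16. J. O'Rourke, An on-line algorithm for fitting straight lines between data ranges, *Comm. ACM* **24** (1981), 574–578.
17. M. Reichling, On the detection of a common intersection of $k$ convex objects in the plane, *Inform. Process. Lett.* **29** (1988), 25–29.
18. M. Sharir and E. Welzl, A combinatorial bound for linear programming and related problems, *in* "Proc. 9th Sympos. Theoret. Aspects Comput. Sci.," Lecture Notes in Computer Science, Vol. 577, pp. 569–579, Springer-Verlag, 1992.
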